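\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof for the Submodular Secretary Problem with Shortlists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the submodular $k$-secretary problem with shortlists,
Shadravan~\cite{Sha20} obtained the competitive ratio $1-1/e-\epsilon$ with a
shortlist of size $\tilde O(k/\epsilon^2)$ and running time
$\tilde O(n/\epsilon)$, where $\epsilon=\Omega(1/\sqrt k)$. We give a short,
self-contained proof of this theorem in the same range of $\epsilon$ and with
better bounds. The ratio is $1-1/e-3/\sqrt k$, the shortlist has size
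$k+O(\sqrt k\log k)$, and each item costs one value query and constant time.

The algorithm keeps accepted items on a stack, pops it at $k$ evenly spaced
times, and charges each arrival a price that is linear in the total gain on the
stack. The prices are analyzed by matching each pop with the push that it
undoes.
\end{abstract}

\section{Introduction}

A \emph{secretary problem} asks for a good selection from $n$ items that are
shown in random order, when every decision is immediate and final. In the
submodular $k$-secretary problem~\cite{BHZ13,GRST10}, up to $k$ items may be
selected, and a monotone submodular function measures their value. The benchmark
is $1-1/e$, the best ratio attainable with polynomially many value queries even
offline~\cite{NW78}.

\paragraph{The shortlist model.}
Agrawal, Shadravan and Stein~\cite{ASS19} let the algorithm retain more than $k$
items and choose among them at the end. For large $k$ they reached the ratio
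$1-1/e-\epsilon$ with a shortlist of size $k\,2^{\mathrm{poly}(1/\epsilon)}$.
The main theorem of Shadravan~\cite[Theorem~1]{Sha20} reduces the size to
$\tilde O(k/\epsilon^2)$ and the running time to $\tilde O(n/\epsilon)$. Its
algorithm grows a hierarchy of partial solutions in each window of the input and
feeds shortlisted items back into the stream. Its analysis conditions on the
history of the hierarchy, resamples the input after each slot, and tracks a
random number of ``active'' slots. This paper proves the theorem with a single
growing set and none of these devices.

\subsection{Problem definition}

Let $\mathcal U$ be a set of $n\ge k$ items and let
$f:2^{\mathcal U}\to\mathbb R_{\ge0}$ be monotone and submodular. The algorithm
knows $n$ and $k$, sees the items in uniformly random order, and can query $f$
on sets of items it has seen. Each item is either put on the shortlist $R$ when
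it arrives or lost. Nothing is ever removed from $R$. At the end the algorithm
returns $S\subseteq R$ with $|S|\le k$. Let $S^*$ maximize $f$ among sets of at
most $k$ items and put $\OPT=f(S^*)$. The algorithm has competitive ratio $c$ if
$\Ex[f(S)]\ge c\cdot\OPT$ on every instance. Queries, random draws and
elementary operations on real numbers take unit time.

\subsection{Related Work}

Liu, Rubinstein, Vondr\'ak and Zhao~\cite{LRVZ21} simplified the method
of~\cite{ASS19}. They obtain the ratio
$1-1/e-O(\epsilon+\epsilon^{-1}\sqrt{\log k/k})$ with $O(k/\epsilon)$ memory in
time $O(n\sqrt{k\log k}/\epsilon)$. Their proof also uses a hierarchy of
solutions, reinserted items, conditioning on histories, and concentration of the
number of active windows.

The closest work is by Abdi, Banihashem, Hajiaghayi, Kintali and
Mittal~\cite[Theorem~1.2(b)]{ABHKM26}. They achieve $1-1/e-O(\log k/\sqrt k)$
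with $4n+1$ queries and no shortlist at all, which gives the ratio
of~\cite{Sha20} when $\epsilon=\Omega(\log k/\sqrt k)$. They post a price, split
each gain into revenue and surplus, and bound the surplus of an optimal item by
deleting that item from the run. Lemma~\ref{lem:surplus} below is a form of
their argument, and we claim no novelty for it. It remains to find prices that
earn enough revenue and respect the budget without knowing $\OPT$. Their price
is exponential in the number of acceptances and decays with time. It is scaled
by an estimate of the largest singleton value, which is revised during the run.

Our contribution is a different price, for which this remaining step is an exact
matching of pops to pushes (Lemma~\ref{lem:stack}). The price takes its scale
from the accepted gains, so there are no revisions to analyze. The budget holds
because there are only $k$ pops. The logarithm also disappears from the error,
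so the whole range of~\cite{Sha20} is covered.

Several ingredients have precedents. Continuous arrival times are used
in~\cite{FNS11}. The weight $e^{t-1}$ is that of the distorted greedy
method~\cite{Fel21,HFWK19}. Kuhnle~\cite{Kuh21} uses a threshold proportional to
the accumulated value, and the geometric growth that it forces. Stacks of
accepted items appear in streaming matching~\cite{PS17}, and a
last-in-first-out backlog serves as a price in network control~\cite{HMNK13}.

\subsection{Our Results}

\begin{theorem}\label{thm:main}
For every $k$, there is an algorithm for the submodular $k$-secretary problem
with shortlists whose competitive ratio is at least $1-1/e-3/\sqrt k$. Its
shortlist always has size at most
$k+3\lceil\sqrt k\rceil\lceil\log_2k\rceil$. It makes one value query per item
and runs in time $O(n)$. In particular, for every $\epsilon\ge3/\sqrt k$, the
ratio $1-1/e-\epsilon$ is achieved with a shortlist of size $O(k)$ in time
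$O(n)$, with constants independent of $\epsilon$.
\end{theorem}

The condition on $\epsilon$ is also present in~\cite{Sha20}, where it is stated
in a remark after the proof and not in the theorem. The algorithm there has
$k/\alpha$ windows with $\alpha=1/\epsilon^2$, so it needs $k\ge1/\epsilon^2$,
and the analysis ends with the ratio $1-1/e-3\epsilon$. Theorem~\ref{thm:main}
therefore gives every ratio that this analysis gives, for every $k$. We make no
claim about errors smaller than $3/\sqrt k$, and we do not treat the matroid and
matchoid results of~\cite{Sha20}.

\section{Preliminaries}

Write $\Delta(a|A)=f(A\cup\{a\})-f(A)$. We assume $f(\emptyset)=0$, since a
ratio for $f-f(\emptyset)$ implies the same ratio for $f$. For numbers $g(a)$
attached to items, $g(A)$ denotes $\sum_{a\in A}g(a)$. We use two standard
facts.

\begin{lemma}\label{lem:sub}
\textup{(i)} For all sets $A$ and $B$, $\sum_{a\in A}\Delta(a|B)\ge f(A)-f(B)$.

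\textup{(ii)} Let $a_1,\dots,a_m$ be distinct items and let
$g(a_i)=\Delta(a_i|\{a_1,\dots,a_{i-1}\})$. Then $f(A)\ge g(A)$ for every
$A\subseteq\{a_1,\dots,a_m\}$, with equality if $A$ is a prefix.
\end{lemma}

\begin{proof}
For (i), add the items of $A$ to $B$ one at a time. Item $a$ adds at most
$\Delta(a|B)$, and the final value is at least $f(A)$. For (ii), build $A$ in
order of index. Item $a$ adds at least $g(a)$, and exactly $g(a)$ if $A$ is a
prefix.
\end{proof}

The algorithm gives the $i$-th arrival the $i$-th smallest of $n$ independent
uniform numbers in $[0,1]$ as its \emph{time}. Since the order is uniformly
random, the times $t_a$ of the items $a\in\mathcal U$ are then independent and
uniform. The sorted numbers can be generated in constant time each, by
$t_{(0)}=0$ and $1-t_{(i)}=(1-t_{(i-1)})V_i^{1/(n-i+1)}$ with independent
uniform $V_i\in[0,1]$. Almost surely the times are distinct and none is a
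multiple of $1/k$.

\section{Cardinality Constraints}

The ratio in Theorem~\ref{thm:main} is negative for $k<9$, so assume $k\ge9$.
Set
\[
b=\lceil\sqrt k\rceil,\qquad \delta=b/k,\qquad h=b\lceil\log_2k\rceil .
\]

\subsection{Algorithm description}

Accepted items wait on a stack $Q$. At each of the $k$ \emph{ticks}
$\tau_j=\delta+j/k$, $j=1,\dots,k$, the top item moves to the solution. Note
that $\tau_{k-b}=1$, so the last $b$ ticks come after all arrivals. The items
with $t_a\le\delta$ form the \emph{sample}. They set a small floor under the
price, which is needed only to bound the size of the shortlist.

\begin{algorithm}[ht]
\caption{Stack pricing}
\label{alg:stack}
\begin{algorithmic}[1]
\STATE Discard the sample. Let $M$ be the largest value $f(\{a\})$ in it, or $0$
if it is empty.
\STATE Start with $R$, $S$ and $Q$ empty. At every moment the \emph{price} is
$p=M/k^2+g(Q)/b$.
\FOR{each later arrival and each tick, in order of time}
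  \IF{item $a$ arrives, $e^{t_a-1}\Delta(a|R)>p$, and $|R|<k+3h$}
    \STATE Record the \emph{gain} $g(a)=\Delta(a|R)$, add $a$ to $R$, and push
    $a$ onto $Q$.
  \ELSIF{this is a tick and $Q$ is not empty}
    \STATE Pop the top item of $Q$ and add it to $S$.
  \ENDIF
\ENDFOR
\STATE Return $S$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the algorithm}

Until the final step we analyze the algorithm without the cap $|R|<k+3h$. For
$t>\delta$, let $R_t$ and $p(t)$ be the shortlist and the price just before time
$t$. The letters $R$ and $S$ denote the final sets.

\paragraph{Proof overview.}
Define the \emph{deficit}
\[
D=k\int_\delta^1p(t)\,dt-\sum_{a\in R}p(t_a).
\]
It is the revenue that selling steadily at rate $k$ would bring, less the actual
revenue. Lemma~\ref{lem:surplus} shows that $g(R)+D$ is large in expectation,
and Lemma~\ref{lem:stack} shows that it is never much larger than $f(S)$.
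Lemma~\ref{lem:size} shows that the cap rarely matters.

\subsubsection{Bounding the expected value}

\begin{lemma}\label{lem:surplus}
$\Ex[g(R)+D]\ge(1-1/e-\delta)\,\OPT$.
\end{lemma}

\begin{proof}
Condition on the sample, and let $O$ be the set of items of $S^*$ outside it.
Now $M$ is fixed, and the times of the items outside the sample are independent
and uniform in $(\delta,1]$. Define the \emph{surplus} of $o\in O$ at time $t$
as
\[
u_o(t)=\max\{0,\;e^{t-1}\Delta(o|R_t)-p(t)\}.
\]
Fix the times of all items except $o$, and let $u'_o(t)$ be the same expression
in the run from which $o$ is deleted. This function does not depend on $t_o$. A
rejected item changes nothing, so $u_o(t)=u'_o(t)$ whenever $o\notin R_t$, and
in particular at $t=t_o$. If $o\in R_t$, then $u_o(t)=0\le u'_o(t)$. Since $t_o$
has density at least $1$ on $(\delta,1]$,
\[
\Ex[u_o(t_o)]=\Ex[u'_o(t_o)]\ge\Ex\int_\delta^1u'_o(t)\,dt
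\ge\Ex\int_\delta^1u_o(t)\,dt .
\]
Sum this over $o\in O$. On the left, an item has positive surplus on arrival
exactly when it is accepted. On the right, use Lemma~\ref{lem:sub}(i) and
$|O|\le k$. We obtain
\begin{equation}\label{eq:surplus}
\Ex\sum_{a\in R}\bigl(e^{t_a-1}g(a)-p(t_a)\bigr)
\ge\Ex\int_\delta^1\Bigl(e^{t-1}\bigl(f(O)-f(R_t)\bigr)-k\,p(t)\Bigr)\,dt .
\end{equation}
Since $f(R_t)=g(R_t)$, we have
$\int_\delta^1e^{t-1}f(R_t)\,dt=\sum_{a\in R}(1-e^{t_a-1})\,g(a)$.
So~\eqref{eq:surplus} rearranges to
\[
\Ex[g(R)+D]\ge(1-e^{\delta-1})\,f(O).
\]
Finally, average over the sample. Each item of $S^*$ lies in $O$ with
probability $1-\delta$, so Lemma~\ref{lem:sub}(ii), applied to $S^*$, gives
$\Ex[f(O)]\ge(1-\delta)\OPT$. Also
$(1-\delta)(1-e^{\delta-1})\ge1-\delta-1/e$, because
$(1-\delta)e^{\delta}\le1$.
\end{proof}

\begin{lemma}\label{lem:stack}
In every run, $g(R)+D\le(1+1/b)\,f(S)+M/k$.
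\end{lemma}

\begin{proof}
We estimate $\sum_{j=1}^kp(\tau_j)$ in two ways. If tick $j$ pops $a$, then the
items below $a$ are exactly those that were on the stack when $a$ arrived, so
\[
p(\tau_j)=p(t_a)+g(a)/b .
\]
If tick $j$ finds the stack empty, then $p(\tau_j)=M/k^2$. Hence
\[
\sum_{j=1}^kp(\tau_j)\le\sum_{a\in R}p(t_a)+\frac{g(S)}b+\frac Mk .
\]
The price does not fall between ticks, so the first $k-b$ terms sum to at least
$k\int_\delta^1p(t)\,dt$. All of $R\setminus S$ is on the stack at the last $b$
ticks, so each of the last $b$ terms is at least $g(R\setminus S)/b$. Hence
\[
\sum_{j=1}^kp(\tau_j)\ge k\int_\delta^1p(t)\,dt+g(R)-g(S).
\]
Together these give $g(R)+D\le(1+1/b)\,g(S)+M/k$, and $g(S)\le f(S)$ by
Lemma~\ref{lem:sub}(ii).
\end{proof}

\subsubsection{Bounding the size of the shortlist}

\begin{lemma}\label{lem:size}
With probability at least $1-1/k$, we have $|R|\le k+3h$.
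\end{lemma}

\begin{proof}
Call an item $a$ \emph{large} if $f(\{a\})>M$. If more than $h$ items are large,
then the $h$ items of highest singleton value (with ties broken in a fixed way)
all miss the sample. This has probability
$(1-\delta)^h\le e^{-\delta h}\le1/k$.

An accepted item has $g(a)>p(t_a)$, so pushing it multiplies the price by at
least $1+1/b$. Thus a stack of $2h$ or more items has price at least
$(1+1/b)^{2h}M/k^2\ge M$, using $(1+1/b)^b\ge2$. An item pushed onto such a
stack has $f(\{a\})\ge g(a)>M$, so it is large. If at most $h$ items are large,
the stack therefore never holds more than $3h$ items. At most $k$ items are
popped, so $|R|\le k+3h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are $k$ ticks, so $|S|\le k$ and $f(S)\le\OPT$. Also $M\le\OPT$. Without
the cap, Lemmas~\ref{lem:surplus} and~\ref{lem:stack} therefore give
\[
\Ex[f(S)]\ge\Bigl(1-\frac1e-\frac bk-\frac1b-\frac1k\Bigr)\OPT .
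\]
By Lemma~\ref{lem:size}, the cap changes the run with probability at most $1/k$,
so it costs at most $\OPT/k$. As $k\ge9$, the total error is
\[
\frac bk+\frac1b+\frac2k\le\frac2{\sqrt k}+\frac3k\le\frac3{\sqrt k}.
\]
The cap ensures $|R|\le k+3h$ in every run. If $f(R)$ and $g(Q)$ are kept up to
date, an arrival takes one query and constant time, and a tick takes constant
time. The running time is $O(n+k)=O(n)$.
\end{proof}

\begin{remark}
Algorithm~\ref{alg:stack} stores no past item outside $R$. So it is also a
one-pass algorithm for random-order streams, with the same ratio and a memory of
$k+O(\sqrt k\log k)$ items.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} also implies the ratio of~\cite[Theorem~1.2(b)]{ABHKM26}.
For large $k$, run the algorithm with budget $k'=k-3h$. Its shortlist has at
most $k$ items, so all of them can be selected irrevocably. By
Lemma~\ref{lem:sub}(ii), the optimum for budget $k'$ is at least $(k'/k)\OPT$.
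The ratio is thus $1-1/e-O(\log k/\sqrt k)$.
\end{remark}

\end{document}
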